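# A short proof and a correction of the stability theorem for graph sparse coding

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse representations; Graph sparse coding; Mutual coherence; Stability

## Abstract

Graph regularized sparse coding represents an ensemble of signals over one dictionary while penalizing differences between the codes of neighboring signals. The main theorem of Yankelevsky and Elad on this model bounds the recovery error in terms of the dictionary coherence, the graph weights, and the column and row sparsity of the true code. We show that this theorem is false as published, even when the solution is unique. We then prove its error bound, with the same constant and the same sparsity threshold, under one added hypothesis: the estimate obeys the same row sparsity limit as the true code. Without that hypothesis, the same bound holds for an explicit multiple of any solution. The proof consists of three elementary inequalities and needs no lifted dictionary or eigenvalue theorem.

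## 1. Introduction

Sparse coding approximates a signal $\mathbf y$ by a few columns of a dictionary $\mathbf D$, through the problem

$$\arg\min_{\mathbf x}\|\mathbf x\|_0\quad\text{s.t.}\quad\|\mathbf y-\mathbf D\mathbf x\|_2^2\le\epsilon^2. \tag{1}$$

Suppose that $\mathbf D$ has mutual coherence $\mu$ and that an $s$-sparse vector is feasible. Donoho, Elad and Temlyakov [1, Theorem 2.1] showed that every solution lies within squared distance $4\epsilon^2/(1-(2s-1)\mu)$ of that vector, provided the denominator is positive. Later versions use restricted singular values [2] or local measures of sparsity [3].

Graph regularized sparse coding (GRSC) couples many such problems through a Laplacian penalty [4,5]. Yankelevsky and Elad [6, Theorem 3] stated that this coupling adds a graph dependent term to the denominator above. Their argument follows the pattern of [3]. It lifts the problem using Kronecker products and a square root of the Laplacian, and derives a block restricted isometry bound from three lemmas, two of which use Gerschgorin's theorem. We know of no other proof and of no earlier correction.

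That statement cannot be proved as it stands, because it has counterexamples. The argument applies the row sparsity of the true code to the recovery error, whose rows may be dense. In this work we supply a hypothesis that repairs the statement, and prove the published bound in a few lines.

The idea is that, on matrices with sparse rows, the graph penalty dominates a ridge penalty. We apply this fact to the true code and the estimate *separately*, which avoids any loss in the constant. That quadratic penalties improve conditioning is familiar from the elastic net [7] and its Laplacian variants [8,9].

Section 2 sets up the model. Section 3 states the corrected theorem, Section 4 presents the counterexamples and compares the arguments, and Section 5 concludes. The proofs appear in the two appendices.

## 2. The graph sparse coding model

Let $\mathbf Y\in\mathbb R^{N\times M}$ contain $M\ge2$ signals. Let $\mathbf D\in\mathbb R^{N\times K}$ have unit norm columns $\mathbf d_i$ and coherence $\mu=\max_{i\ne j}|\mathbf d_i^T\mathbf d_j|$. The signals are the nodes of a graph with symmetric weights $w_{ij}\ge0$ and Laplacian $\mathbf L$, and $L_{\min}=\min_{i\ne j}w_{ij}$. Norms without a subscript are Euclidean or Frobenius, and $\mathbf e_i$ denotes a standard basis vector.

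For $\beta\ge0$ and $\mathbf U\in\mathbb R^{K\times M}$ with columns $\mathbf u_i$, put

$$R(\mathbf U)=\beta\operatorname{Tr}(\mathbf U\mathbf L\mathbf U^T)=\beta\sum_{i<j}w_{ij}\|\mathbf u_i-\mathbf u_j\|^2,\qquad F(\mathbf U)=\|\mathbf Y-\mathbf D\mathbf U\|^2+R(\mathbf U).$$

We call $\mathbf U$ *feasible* if $F(\mathbf U)\le\epsilon^2$. Write $\|\mathbf U\|_{0,\infty}$ for the largest number of non-zeros in a column, and $\|\mathbf U\|_{\infty,0}$ for the largest number in a row. The $(P^\epsilon_{0,\infty})$ problem is

$$\arg\min_{\mathbf U}\|\mathbf U\|_{0,\infty}\quad\text{s.t.}\quad F(\mathbf U)\le\epsilon^2. \tag{2}$$

This is [6, Eq. (5)], which is equivalent to the vectorized problem [6, Eq. (7)].

## 3. Stability of the GRSC solution

Throughout, the true code $\mathbf X$ is a feasible matrix with $\|\mathbf X\|_{0,\infty}=s$ and $\|\mathbf X\|_{\infty,0}=\eta$. We take $s\ge1$, since otherwise $\mathbf X=\mathbf 0$ is the only solution of (2). Set

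$$a=1-(2s-1)\mu,\qquad p=\beta(M-\eta)L_{\min}.$$

The sparsity condition of [6] is

$$s<\frac12\left(1+\frac{1+\beta(M-\eta)L_{\min}}{\mu}\right),\qquad\text{that is,}\qquad a+p>0. \tag{3}$$

**Definition 1** ([6]). The lower Block-RIP constant $\delta_k^L$ is the smallest number such that $(1-\delta_k^L)\|\mathbf U\|^2\le\|\mathbf D\mathbf U\|^2+R(\mathbf U)$ whenever $\|\mathbf U\|_{0,\infty}\le k$.

The definition in [6] has "$=k$", which by continuity gives the same constant for $k\le K$. Assuming (3) and $\delta_{2s}^L<1$, Theorem 3 of [6] asserts that the solution $\hat{\mathbf X}$ of (2) satisfies

$$\|\mathbf X-\hat{\mathbf X}\|^2\le\frac{4\epsilon^2}{1-\delta_{2s}^L}\le\frac{4\epsilon^2}{a+p}. \tag{4}$$

The following theorem is the corrected statement.

**Theorem 2** *(Stability of graph sparse coding). Assume (3). Let $\hat{\mathbf X}$ be any feasible matrix with $\|\hat{\mathbf X}\|_{0,\infty}\le s$, for example any solution of (2).*

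1. *If $\|\hat{\mathbf X}\|_{\infty,0}\le\eta$, or if $\|\mathbf X-\hat{\mathbf X}\|_{\infty,0}\le\eta$, then*

$$\|\mathbf X-\hat{\mathbf X}\|^2\le\frac{4\epsilon^2}{1-(2s-1)\mu+\beta(M-\eta)L_{\min}}. \tag{5}$$

2. *With no added hypothesis, $(1-\delta_{2s}^L)\|\mathbf X-\hat{\mathbf X}\|^2\le4\epsilon^2$.*

3. *With no added hypothesis, (5) holds with $t\hat{\mathbf X}$ in place of $\hat{\mathbf X}$, where $t=a_+/(a_++p)$ and $a_+=\max(a,0)$.*

The proof is in Appendix A. By part 1, the published bound holds over the whole published range (3) for every solution of

$$\arg\min_{\mathbf U}\|\mathbf U\|_{0,\infty}\quad\text{s.t.}\quad F(\mathbf U)\le\epsilon^2,\quad\|\mathbf U\|_{\infty,0}\le\eta. \tag{6}$$

Part 2 is the first inequality of (4). Part 3 obtains the published bound from the original problem (2), at the price of shrinking its output.

## 4. Is a correction needed? Limits of the guarantee

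### 4.1. Two counterexamples

Both examples violate the outer inequality of (4), so redefining $\delta_{2s}^L$ cannot rescue the published statement. They are verified in Appendix B. The first shows that low coherence does not help.

**Proposition 3** *(Failure for incoherent dictionaries). Let $\mathbf D$ be any dictionary with $\mu<1$, let $M=2$, and let $\beta w_{12}\ge8$. There are $\mathbf Y$, $\epsilon$ and a feasible $\mathbf X$ with $s=\eta=1$ such that (3) holds and $\delta_2^L<1$, but a solution of (2) with $F(\hat{\mathbf X})=0$ violates (5).*

The second shows that the failure is not a matter of choosing badly among several solutions.

**Proposition 4** *(Failure with a unique solution). For every $0<\tau\le1/20$ there is an instance with $N=K=8$, $M=2$, $s=3$ and $\eta=1$ in which (3) holds, $\delta_6^L<1$, and (2) has exactly one solution $\hat{\mathbf X}$, while*

$$\frac{4\epsilon^2}{a+p}<108\qquad\text{and}\qquad\|\mathbf X-\hat{\mathbf X}\|^2>\frac3{\tau^2}\ge1200.$$

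Letting $\tau\to0$ shows that no larger constant can replace the factor $4$.

### 4.2. Comparing the two arguments

The penalty $R$ is non-negative and vanishes on matrices whose columns are all equal. Hence $\delta_k^L$ is the ordinary lower restricted isometry constant of $\mathbf D$, and does not depend on the graph. In particular $1-\delta_{2s}^L\le1$, whereas $a+p$ can be arbitrarily large.

The estimate $1-\delta_{2s}^L\ge a+p$, used in [6, Eq. (A.23)], becomes valid if Definition 1 is restricted to matrices with $\|\mathbf U\|_{\infty,0}\le\eta$. The error $\mathbf X-\hat{\mathbf X}$ need not be such a matrix. When it is, the whole chain (4) holds with the restricted constant, as noted at the end of Appendix A.

Even for a solution of (6), the error may have $2\eta$ non-zeros in a row, so the argument of [6] yields only $M-2\eta$ in place of $M-\eta$. This loss comes from estimating $R$ on the difference. For example, $[\mathbf e_1,\mathbf 0]$ and $[\mathbf 0,-\mathbf e_1]$ both have row sparsity one, yet $R$ vanishes on their difference. Estimating $R(\mathbf X)$ and $R(\hat{\mathbf X})$ separately retains $M-\eta$.

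### 4.3. Interpreting the extended sparsity range

Inequality (A.2) below gives $p\|\mathbf X\|^2\le R(\mathbf X)\le\epsilon^2$. Condition (3) goes beyond the classical condition exactly when $-p<a\le0$. In that range the zero estimate already has squared error at most $\epsilon^2/p$, which is at most a quarter of the bound in (5). The guarantee there reflects only that the true code is small, which is why $t=0$ in part 3.

## 5. Conclusions

The stability bound of [6] fails for the unmodified problem (2). It holds, with its original constant and threshold, once the estimate is required to have sparse rows or is suitably shrunk. Both facts follow from a direct comparison of the graph penalty with a ridge penalty.

The pursuit guarantees in [6, Section 5] use the Laplacian estimate on the true support, so the objection raised here does not apply to them. We have not otherwise examined those results.

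## Appendix A. Proof of the stability theorem

**Proof of Theorem 2.** Put $\boldsymbol\Delta=\mathbf X-\hat{\mathbf X}$, so that $\|\boldsymbol\Delta\|_{0,\infty}\le2s$. We use three inequalities.

*Columns.* If $\mathbf z$ has at most $2s$ non-zeros, then $\|\mathbf z\|_1^2\le2s\|\mathbf z\|^2$ by Cauchy–Schwarz, and so

$$\|\mathbf D\mathbf z\|^2\ge\|\mathbf z\|^2-\mu\sum_{i\ne j}|z_iz_j|=(1+\mu)\|\mathbf z\|^2-\mu\|\mathbf z\|_1^2\ge a\|\mathbf z\|^2.$$

Summing over columns gives

$$\|\mathbf D\mathbf U\|^2\ge a\|\mathbf U\|^2\qquad\text{if }\|\mathbf U\|_{0,\infty}\le2s. \tag{A.1}$$

*Rows.* If a row $\mathbf v$ has support $S$ with $|S|\le\eta$, keep only the edges that leave $S$:

$$\beta\sum_{i<j}w_{ij}(v_i-v_j)^2\ge\beta\sum_{i\in S}\sum_{j\notin S}w_{ij}v_i^2\ge p\|\mathbf v\|^2.$$

Summing over rows gives

$$R(\mathbf U)\ge p\|\mathbf U\|^2\qquad\text{if }\|\mathbf U\|_{\infty,0}\le\eta. \tag{A.2}$$

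*Feasibility.* The matrix $\mathbf D\boldsymbol\Delta$ is the difference of the residuals $\mathbf Y-\mathbf D\hat{\mathbf X}$ and $\mathbf Y-\mathbf D\mathbf X$. Since $(x-y)^2\le2x^2+2y^2$,

$$\|\mathbf D\boldsymbol\Delta\|^2+2R(\mathbf X)+2R(\hat{\mathbf X})\le2F(\mathbf X)+2F(\hat{\mathbf X})\le4\epsilon^2. \tag{A.3}$$

If $\|\hat{\mathbf X}\|_{\infty,0}\le\eta$, these three inequalities, in order, give (5):

$$(a+p)\|\boldsymbol\Delta\|^2\le\|\mathbf D\boldsymbol\Delta\|^2+2p\|\mathbf X\|^2+2p\|\hat{\mathbf X}\|^2\le\|\mathbf D\boldsymbol\Delta\|^2+2R(\mathbf X)+2R(\hat{\mathbf X})\le4\epsilon^2.$$

For the remaining claims, note that $R$ is a sum of squares of linear forms, so $R(\boldsymbol\Delta)\le2R(\mathbf X)+2R(\hat{\mathbf X})$. Thus (A.3) yields

$$\|\mathbf D\boldsymbol\Delta\|^2+R(\boldsymbol\Delta)\le4\epsilon^2. \tag{A.4}$$

Part 2 follows by Definition 1. The second case of part 1 follows by applying (A.1) and (A.2) to $\boldsymbol\Delta$.

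For part 3, write $\mathbf X-t\hat{\mathbf X}=t\boldsymbol\Delta+(1-t)\mathbf X$. Convexity and (A.1)–(A.3) give

$$(a_++p)\|\mathbf X-t\hat{\mathbf X}\|^2\le a_+\|\boldsymbol\Delta\|^2+p\|\mathbf X\|^2\le\|\mathbf D\boldsymbol\Delta\|^2+R(\mathbf X)\le4\epsilon^2,$$

and $a_++p\ge a+p>0$. □

**Remarks.** Inequality (A.1) is the classical coherence bound [1, Lemma 2.2]. Inequality (A.2) is the lower bound of [6, Lemma 10], proved here by the standard device of discarding edges. Part 2 is the classical stability estimate, as in [2, Theorem 4], and is correctly proved in [6].

Adding (A.1) and (A.2) shows that the row-restricted constant of Section 4.2 satisfies $1-\delta_{2s}^L\ge a+p$. Together with (A.4), this gives all of (4) for that constant whenever $\|\boldsymbol\Delta\|_{\infty,0}\le\eta$.

## Appendix B. Proofs for the counterexamples

In both examples $M=2$ and $\eta=1$, so $p=\beta w_{12}$ and $R(\mathbf U)=p\|\mathbf u_1-\mathbf u_2\|^2$. Only the product $\beta w_{12}$ matters, so the weight may be generated from the data by a Gaussian kernel, as in [6].

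### B.1. Incoherent dictionaries

**Proof of Proposition 3.** Take

$$\mathbf Y=[\mathbf d_1,\mathbf d_1],\qquad\mathbf X=\Big[\frac{\mathbf e_1}{1+p},\mathbf 0\Big],\qquad\epsilon^2=F(\mathbf X)=1+\frac p{1+p}<2.$$

Here $a=1-\mu>0$, so (3) holds, and $\delta_2^L<1$ by (A.1). The zero matrix is infeasible because $F(\mathbf 0)=2$. Hence $\hat{\mathbf X}=[\mathbf e_1,\mathbf e_1]$, which has $F(\hat{\mathbf X})=0$, solves (2). However,

$$\|\mathbf X-\hat{\mathbf X}\|^2>1\ge\frac8p>\frac{4\epsilon^2}{a+p}.\qquad\square$$

### B.2. A unique solution

**Proof of Proposition 4.** Let $\sigma=\sqrt{1-\tau^2}$ and take the atoms

$$\mathbf d_i=\mathbf e_i\quad(i\le6),\qquad\mathbf d_7=\tau\mathbf e_7+\sigma\mathbf e_8,\qquad\mathbf d_8=\tau\mathbf e_7-\sigma\mathbf e_8.$$

Then $\mu=1-2\tau^2$. Since $\mathbf D$ is invertible, $\delta_6^L<1$. With $\mathbf h=3(\mathbf e_1+\dots+\mathbf e_6)$, set

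$$\mathbf Y=[\mathbf h+\sqrt3\,\mathbf e_7,\ -\mathbf h+\sqrt3\,\mathbf e_7],\qquad\beta w_{12}=8,\qquad\epsilon^2=108.$$

We have $F(\mathbf U)=\sum_{i=1}^6f(U_{i1},U_{i2})+g(\mathbf U)$, where

$$f(x,y)=(3-x)^2+(3+y)^2+8(x-y)^2,$$

$$g(\mathbf U)=\sum_{j=1}^2\Big[\big(\sqrt3-\tau(U_{7j}+U_{8j})\big)^2+\sigma^2(U_{7j}-U_{8j})^2\Big]+8\sum_{i=7}^8(U_{i1}-U_{i2})^2.$$

Writing $r=x-y$ gives $f=18-6r+8r^2+x^2+y^2$. Thus $f(0,0)=18$. If exactly one argument is non-zero, then $f=17+(3r-1)^2$. In all cases $f\ge18-9/8$. Consequently,

$$f(x,y)\ge18-\|(x,y)\|_0. \tag{B.1}$$

*The true code.* Let $\mathbf X=\frac13[\mathbf e_1+\mathbf e_2+\mathbf e_3,\ -\mathbf e_4-\mathbf e_5-\mathbf e_6]$. Then $s=3$, $\eta=1$ and $F(\mathbf X)=6\cdot17+6=108$, so $\mathbf X$ is feasible. Also $a+p=9-5\mu>4$. Hence (3) holds and $4\epsilon^2/(a+p)<108$.

*The solution.* Let both columns of $\hat{\mathbf X}$ equal $\frac{\sqrt3}{2\tau}(\mathbf e_7+\mathbf e_8)$. Then $g(\hat{\mathbf X})=0$ and $F(\hat{\mathbf X})=108$. We show that $\hat{\mathbf X}$ is the only feasible matrix with at most two non-zeros per column. Let $\mathbf U$ be any such matrix.

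If all four entries in rows 7 and 8 of $\mathbf U$ are non-zero, then the other rows vanish. Feasibility forces $g(\mathbf U)=0$, and therefore $\mathbf U=\hat{\mathbf X}$.

Otherwise one of these two rows contains a zero, and by the symmetry of $g$ we may assume it is row 7. Since $\mathbf U$ has at most four non-zeros, (B.1) and feasibility give $g(\mathbf U)\le108-104=4$. The last sum in $g$ then gives $|U_{7j}|\le1$ for both $j$, and the terms containing $\sigma$ give $|U_{7j}-U_{8j}|\le2/\sigma\le3$. Hence $|U_{7j}+U_{8j}|\le5$, and

$$g(\mathbf U)\ge2(\sqrt3-5\tau)^2\ge2\big(\sqrt3-\tfrac14\big)^2>4,$$

a contradiction.

So $\hat{\mathbf X}$ is the unique solution of (2). Its support is disjoint from that of $\mathbf X$, whence $\|\mathbf X-\hat{\mathbf X}\|^2=3/\tau^2+2/3$. □
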